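# Optimal Dimension-free Information Concentration via a Contraction Principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hsieh and Cevher showed that an $\eta$-exp-concave potential concentrates at a rate independent of the dimension. Fradelizi, Li and Madiman found sharp bounds for its variance and Laplace transform. We prove a comparison of entire distributions: in every dimension and under every log-concave prior, the potential is distributed as a monotone 1-Lipschitz function of one explicit log-Gamma variable. We also determine the largest possible upper and lower deviation probabilities, for every $\eta$ and every deviation size. Both results have optimal fixed-dimension versions, which cover all log-concave densities. Finally, for a jointly log-concave pair $(X,Y)$, we show that $-\log f(Y|X)$ has variance at most $\dim Y$ and tails that do not depend on $\dim X$.

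**Keywords:** Dimension-Free Concentration, Exp-Concavity, Log-Concave Measures, Dispersive Order, Conditional Varentropy

## 1. Introduction

The **information content** of a random vector $X$ with density $f$ is $-\log f(X)$, and its mean is the differential entropy. This paper asks exactly how far it can stray from that mean.

For **log-concave** densities $f\propto e^{-V}$ on $\mathbb R^d$, Bobkov and Madiman (2011) proved that the fluctuations are at most of order $\sqrt d$. The sharp variance bound $d$ is due to Nguyen (2014) and Wang (2014), and the sharp Laplace transform bound to Fradelizi, Madiman and Wang (2016). Hsieh and Cevher (2018) observed that $1/\eta$ can replace $d$ when $V$ is **$\eta$-exp-concave**, even if a convex term is added to the potential. Without that term, the best known bounds are those of Fradelizi, Li and Madiman (2020).

These works reach tail probabilities through exponential moments. That step loses an unbounded factor even when the Laplace transform is known exactly, so the optimal tails were left undetermined. We work with the distribution itself.

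> **Main result (informal statement):** *Let $X$ have density proportional to $e^{-V-U}$, with $V$ $\eta$-exp-concave and $U$ convex. Then $V(X)$ is a monotone contraction of $-\frac1\eta\log\zeta$, where $\zeta\sim\mathrm{Gamma}(1+\frac1\eta)$. Its worst-case tails are given exactly by one-parameter truncations of this model.*

The underlying observation is that, after a change of variable, the measure of $\{V\le v\}$ is log-concave. A tangent line then bounds the probability on both sides of a level at once, and this prevents the density of $V(X)$ from being small there.

Section 2 fixes the setting. Section 3 states the results, including a conditional version that requires no exp-concavity. Section 4 gives examples, and Section 5 contains the proofs.

## 2. Preliminaries

### 2.1 Notations

We write $s_+=\max(s,0)$, $\|\cdot\|$ for the Euclidean norm, $\psi=\Gamma'/\Gamma$, and $W_2$ for the quadratic Wasserstein distance. A real random variable $\xi$ has distribution function $F_\xi$ and quantile function $Q_\xi(p)=\inf\{v:F_\xi(v)\ge p\}$. Gamma laws have unit scale. In probabilities and expectations, $V$ abbreviates $V(X)$.

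### 2.2 Exp-Concave Potentials and Log-Concave Distributions

For $\eta\geq 0$ put
$$\rho(v)=\frac{1-e^{-\eta v}}{\eta},\qquad\text{with }\rho(v)=v\text{ when }\eta=0 .$$
Let $K\subseteq\mathbb R^d$ be nonempty, open and convex. A function $V:K\to\mathbb R$ is *$\eta$-exp-concave* if $\rho\circ V$ is convex. For $\eta>0$ this says that $e^{-\eta V}$ is concave. We consider
$$X\sim\mu,\qquad d\mu\propto e^{-V-U}\mathbf 1_K\,dx, \tag{1}$$
where $V$ is $\eta$-exp-concave, $U:K\to\mathbb R$ is convex, and the right side is integrable. No smoothness is assumed. There are two kinds of classes.

- $\mathcal C(\eta,d)$, for $\eta\ge0$, consists of the instances of (1) in dimension $d$ with $U=0$. Here $V(X)$ is the information content up to a constant, and $\mathcal C(0,d)$ comprises all log-concave densities on $\mathbb R^d$.
- $\mathcal C(\eta,\infty)$, for $\eta>0$, consists of all instances of (1), in every dimension and with every $U$.

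We write $\mathcal C(\eta,N)$ for either kind.

We use three classical facts. In the first two, $A,B$ are nonempty convex sets and $0<\theta<1$.

- **Brunn–Minkowski:** $|(1-\theta)A+\theta B|^{1/d}\ge(1-\theta)|A|^{1/d}+\theta|B|^{1/d}$.
- **Prékopa (1973):** marginals of log-concave functions are log-concave, and a measure $\nu$ with log-concave density satisfies $\nu((1-\theta)A+\theta B)\ge\nu(A)^{1-\theta}\nu(B)^\theta$.
- A log-concave probability density is at most $Ce^{-c\|x\|}$ for some $C,c>0$ (Brazitikos et al., 2014, Chapter 2).

## 3. Optimal Concentration of Information for Exp-Concave Potentials

Section 3.1 recalls the known bounds and Section 3.2 states ours. Section 3.3 rules out a tempting strengthening, and Section 3.4 collects corollaries.

### 3.1 Previous Art

**Theorem 1** (Hsieh and Cevher, 2018). *In $\mathcal C(\eta,\infty)$, if $V$ is twice continuously differentiable, then*
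$$\mathbb P(|V-\mathbb EV|\ge t)\le6e^{-\max(\sqrt\eta,\eta)t}.$$
*If also $U=0$, then $\operatorname{Var}V\le1/\eta$.*

**Theorem 2** (Fradelizi, Li and Madiman, 2020, Corollary 5.4 and Theorem 5.1). *In $\mathcal C(\eta,d)$, with $a_i=1+i\eta$,*
$$\operatorname{Var}V\le\sum_{i=1}^da_i^{-2},\qquad \mathbb Ee^{\lambda(V-\mathbb EV)}\le\prod_{i=1}^d\frac{e^{-\lambda/a_i}}{1-\lambda/a_i}\quad(\lambda<1).$$

Theorem 2 is the closest earlier result. It rests on a moment inequality of Borell (1973), whose log-concave form gives the same bounds with $d=\infty$ for general $U$. We therefore claim no novelty for the variance constant or for Chernoff bounds in these classes.

Stochastic orders for $f(X)$ on the real line were studied by Di Crescenzo, Paolillo and Suárez-Llorens (2021). Marsiglietti and Melbourne (2022) derive concentration from the convex order when one law is log-concave relative to another. That hypothesis fails here, since the law of $V(X)$ can have an atom, and its density can jump inside its support.

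### 3.2 Our Results

**Definition 3.** Let $\varphi(s)=s_+^N$ if $N<\infty$ and $\varphi(s)=e^s$ if $N=\infty$. Put $G=\varphi\circ\rho$. The *model variable* $Z=Z_{\eta,N}$ has density $g(v)\propto e^{-v}G'(v)$.

This density is positive on $(z_0,\infty)$, where $z_0=0$ for $N<\infty$ and $z_0=-\infty$ for $N=\infty$. By Lemma 10 in Appendix A,
$$Z_{0,d}\sim\mathrm{Gamma}(d),\qquad e^{-\eta Z_{\eta,d}}\sim\mathrm{Beta}(\kappa,d),\qquad \tfrac1\eta e^{-\eta Z_{\eta,\infty}}\sim\mathrm{Gamma}(\kappa), \tag{2}$$
where $\kappa=1+1/\eta$ for $\eta>0$. In all cases, with independent standard exponentials $E_i$,
$$Z-\mathbb EZ\overset{\rm law}{=}\sum_{i=1}^N\frac{E_i-1}{1+i\eta}. \tag{3}$$

#### 3.2.1 Information Concentration: the Contraction Principle

**Theorem 4.** *For every member of $\mathcal C(\eta,N)$ there is a nondecreasing 1-Lipschitz map $T$ such that $V(X)$ has the law of $T(Z)$. Equivalently,*
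$$Q_V(p')-Q_V(p)\le Q_Z(p')-Q_Z(p)\qquad(0<p<p'<1). \tag{4}$$
*The class has a member for which $V(X)$ has the law of $Z$.*

Thus $Z$ is the largest element of the class in the dispersive order (Shaked and Shanthikumar, 2007). The case $N=\infty$ is dimension-free. It remains the best dimension-free statement if one insists on $U=0$, because by (3) the centered $Z_{\eta,d}$ converge in law to the centered $Z_{\eta,\infty}$. The case $\eta=0$ says that the information content of any log-concave vector in $\mathbb R^d$ is a contraction of a $\mathrm{Gamma}(d)$ variable.

#### 3.2.2 Information Concentration: the Exact Tails

For $t>0$ define
$$\tau_\pm(t)=\sup_{\mathcal C(\eta,N)}\mathbb P\big(\pm(V-\mathbb EV)\ge t\big),\qquad q_\pm(t)=\mathbb P\big(\pm(Z-\mathbb EZ)\ge t\big).$$
For $w\in(z_0,\infty)$, let $Z_w^+$ be $Z$ conditioned on $Z\le w$, and let $Z_w^-$ have law proportional to
$$e^{-w}G(w)\,\delta_w+e^{-v}G'(v)\mathbf 1_{v>w}\,dv .$$
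Both families also include $Z$ itself, as $Z^+_\infty$ and $Z^-_{z_0}$.

**Theorem 5.** *For every class $\mathcal C(\eta,N)$, every $t>0$ and either sign:*

1. $\displaystyle\tau_\pm(t)=\sup_w\ \mathbb P\big(\pm(Z_w^\pm-\mathbb EZ_w^\pm)\ge t\big)$.
2. *With $\tau=\tau_\pm(t)$ and $q=q_\pm(t)$, we have $\tau e^{-\tau}\le q\le\tau$. Hence $q\le\tau\le q\min(e,e^{eq})$.*
3. *If $N=\infty$ and $\zeta\sim\mathrm{Gamma}(\kappa)$, then*
$$q_+(t)=\mathbb P\big(\zeta\le e^{\psi(\kappa)-\eta t}\big),\qquad q_-(t)=\mathbb P\big(\zeta\ge e^{\psi(\kappa)+\eta t}\big).$$
*In particular, as $t\to\infty$,*
$$\tau_+(t)\sim c_\eta e^{-(1+\eta)t},\qquad \log\tau_-(t)\sim-e^{\psi(\kappa)+\eta t},\qquad\text{where } c_\eta=\frac{e^{\kappa\psi(\kappa)}}{\Gamma(\kappa+1)} .$$

Part 1 is the best possible deviation inequality on each side. Part 2 evaluates it up to a factor $1+O(q)$.

Table 1 compares the upper tail with Theorem 1, and with the Chernoff bound computed from the exact Laplace transform of $Z_{\eta,\infty}$ on its whole domain. The latter is at least as good as any dimension-free Chernoff bound drawn from Theorem 2.

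| Regime | Theorem 1 | Best Chernoff bound | Theorem 5 |
|---|---|---|---|
| $\eta$ fixed, $t\to\infty$ | $6e^{-\max(\sqrt\eta,\eta)t}$ | $e(1+\eta)t\cdot c_\eta e^{-(1+\eta)t}$ | $c_\eta e^{-(1+\eta)t}$ |
| $t=s/\sqrt\eta$, $\eta\to0$ | $6e^{-s}$ | $e^{-s^2/2}$ | $\bar\Phi(s)e^{e\bar\Phi(s)}$ |

*Table 1: Asymptotic forms of bounds on $\mathbb P(V-\mathbb EV\ge t)$. Here $\bar\Phi$ is the standard normal tail.*

#### 3.2.3 Information Concentration in the Presence of Side Information

Hsieh and Cevher (2018, Section 3.4) also bound $-\log f(Y|X)$, by writing it as a difference of two information contents. For general log-concave pairs, this makes the bound depend on the total dimension. In fact the dimension of $X$ plays no role.

**Theorem 6.** *Let $(X,Y)$ have a log-concave density $f$ on $\mathbb R^n\times\mathbb R^k$, and let $\imath=-\log f(Y|X)$. Then $\operatorname{Var}\imath\le k$, and for all $s>0$,*
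$$\mathbb P(\imath-\mathbb E\imath\ge ks)\le e^{-k(s-\log(1+s))},\qquad \mathbb P(\imath-\mathbb E\imath\le-ks)\le e^{-k(s-1+e^{-s})} .$$

Suppose $Y$ is independent of $X$ and has i.i.d. standard exponential coordinates. Then $\imath\sim\mathrm{Gamma}(k)$, so the variance bound is attained. By Cramér's theorem, the first exponent is optimal as $k\to\infty$.

Next take an instance of (1) with $\eta=1/k$, and let
$$f(x,y)\propto e^{-U(x)}\mathbf 1\{x\in K,\ \|y\|<e^{-V(x)/k}\}.$$
This density is log-concave, $X\sim\mu$, and $\imath=-V(X)+\text{const}$. So for integer $1/\eta$, the bounds $\operatorname{Var}V\le d$ and $\operatorname{Var}V\le1/\eta$ are two cases of one inequality, and $1/\eta$ is an actual dimension. Choosing $V(X)\sim Z_{1/k,\infty}$ and applying Cramér's theorem to $\zeta$ shows that the second exponent is also optimal.

### 3.3 A Counterexample to Tail Domination by the Model

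Theorem 4 might suggest that $\tau_\pm=q_\pm$. This fails already in $\mathcal C(\eta,1)$.

There, $(1+\eta)(Z_w^--w)$ is standard exponential with some probability $x$ and is zero otherwise. As $w$ varies, $x$ ranges over $(0,1]$. Let $s=(1+\eta)t<1$. The lower deviation probability is $1-xe^{s-x}$ if $x\ge s$, and zero if $x<s$. It is largest at $x=s$, so Theorem 5 gives
$$\tau_-(t)=1-s>1-e^{s-1}=q_-(t).$$
As $s\to1$ we get $\tau_--q_-\sim q_-^2/2$. The error factor $1+O(q)$ in Theorem 5 therefore has the right order in general.

### 3.4 Immediate Consequences

**Corollary 7** (Convex functionals and stability). *In $\mathcal C(\eta,N)$:*

1. $\mathbb E\chi(V-\mathbb EV)\le\mathbb E\chi(Z-\mathbb EZ)$ *for every convex $\chi:\mathbb R\to\mathbb R$.*
2. $\displaystyle\operatorname{Var}V+W_2^2(V-\mathbb EV,\,Z-\mathbb EZ)\le\sum_{i=1}^N(1+i\eta)^{-2}$.

*Proof.* The argument is standard for the dispersive order. Put $A=T(Z)-\mathbb ET(Z)$ and $B=Z-\mathbb EZ-A$. Both are centered nondecreasing functions of $Z$. For Lipschitz convex $\chi$ with right derivative $\chi'$, Chebyshev's association inequality gives
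$$\mathbb E\chi(A+B)\ge\mathbb E\chi(A)+\mathbb E[\chi'(A)B]\ge\mathbb E\chi(A).$$
A general convex $\chi$ is an increasing limit of Lipschitz convex functions, which proves part 1. Likewise $\mathbb E[AB]\ge0$, so $\operatorname{Var}Z\ge\mathbb EA^2+\mathbb EB^2$. Since $\mathbb EB^2$ is the cost of the coupling $(A,A+B)$, part 2 follows from (3). ∎

Part 1 gives the sharp bound on $\mathbb E|V-\mathbb EV|^p$ for every $p\ge1$. It also contains Theorem 2, for all $\lambda<1+\eta$. Part 2 shows that nearly maximal variance forces the centered law to be close to that of the model.

**Corollary 8** (Mutual information density). *In the setting of Theorem 6, let $r=\min(n,k)$ and $\jmath=\log\frac{f(X,Y)}{f(X)f(Y)}$. Then*
$$\operatorname{Var}\jmath\le4r,\qquad\mathbb P(|\jmath-\mathbb E\jmath|\ge2rs)\le4e^{-r(s-\log(1+s))}\quad(s>0).$$

*Proof.* By symmetry assume $r=k$, and write $\jmath=-\log f(Y)-\imath$. The law of $Y$ is log-concave. So Theorem 6 applies to the first term too, by pairing $Y$ with an independent Gaussian. Conclude by the triangle inequality in $L^2$, a union bound, and $1-e^{-s}\le\log(1+s)$. ∎

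## 4. Motivating Examples

### 4.1 Sampling from Gibbs Posteriors

Let $V$ be a sum of $n$ losses, each $\eta_0$-exp-concave with $\eta_0>0$, and let $e^{-U}$ be a log-concave prior. Then $V$ is $(\eta_0/n)$-exp-concave (Hsieh and Cevher, 2018, Appendix A). For one draw $X$ from the posterior (1), Theorem 5 shows that the empirical risk $L_n=V/n$ satisfies
$$\mathbb P\big(L_n(X)\ge\mathbb EL_n(X)+t\big)\le e\,\mathbb P\big(\zeta\le e^{\psi(\kappa)-\eta_0t}\big),\qquad \zeta\sim\mathrm{Gamma}(\kappa),\quad\kappa=1+\frac n{\eta_0}.$$
The bound involves neither the dimension nor the prior, and the losses may be nonsmooth.

### 4.2 Highest Posterior Density Regions

When $U=0$, the highest posterior density region at level $1-\alpha$ is $\{V\le Q_V(1-\alpha)\}$. Pereyra (2017) and Hsieh and Cevher (2018) enclose it using information concentration. For $\alpha<1/2$, inequality (4) gives
$$Q_V(1-\alpha)\le Q_V(\tfrac12)+Q_Z(1-\alpha)-Q_Z(\tfrac12),$$
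with equality for the model. With $Z=Z_{\eta,\infty}$, the median of $V$ thus determines a valid region at every such level, with an optimal dimension-free margin.

### 4.3 Sequential Prediction under Log Loss

Let $X_1,X_2,\dots$ be a real process with log-concave finite-dimensional densities. By Theorem 6, the loss $-\log f(X_{n+1}|X_1,\dots,X_n)$ of the Bayes predictor has variance at most $1$ and exponential tails, uniformly in $n$. No stationarity, mixing or Markov property is needed.

## 5. Proofs of the Main Results

### 5.1 Proof Ideas

As in Borell (1973) and Fradelizi, Li and Madiman (2020), we pass to the measure of sublevel sets. Those works integrate it against powers. We compare it with the model separately at each level.

Bounding the mass on both sides of a level by a tangent model is borrowed from Gromov's proof of the Lévy–Gromov inequality (see Milman, 2015). The form of Theorem 4 echoes the contraction theorem of Caffarelli (2000). Without the Gibbs weight $e^{-V}$, its analogue is the classical comparison of increasing-failure-rate laws with the exponential law (Barlow and Proschan, 1975).

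Theorem 5 uses sign-crossing arguments in the tradition of Grünbaum (1960) and Karlin and Novikoff (1963).

Theorem 6 starts from the perspective-function argument of Fradelizi, Madiman and Wang (2016). The additional step is to keep the conditioning variable, which produces a free energy that is jointly convex in that variable and the temperature.

### 5.2 Level Profiles and Proof of Theorem 4

Call $H:\mathbb R\to[0,\infty)$ a *profile* if it is nondecreasing and right-continuous, and $0<\int e^{-s}H(s)\,ds<\infty$. Then $H(-\infty)=0$, and Fubini's theorem gives
$$\begin{aligned}\int_{(-\infty,v]}e^{-s}\,dH(s)&=\int_{-\infty}^ve^{-s}H(s)\,ds+e^{-v}H(v),\\ \int_{(v,\infty)}e^{-s}\,dH(s)&=\int_v^\infty e^{-s}H(s)\,ds-e^{-v}H(v).\end{aligned} \tag{5}$$
Let $\xi_H$ have law proportional to $e^{-s}dH(s)$. Adding an independent standard exponential to $\xi_H$ gives a density proportional to $e^{-s}H(s)$. Hence, when $\xi_H$ is integrable,
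$$\mathbb E\xi_H+1=\frac{\int se^{-s}H(s)\,ds}{\int e^{-s}H(s)\,ds}. \tag{6}$$

Fix a member of $\mathcal C(\eta,N)$. Put $d\nu=e^Vd\mu$ and $M(v)=\nu\{V\le v\}$. Then $M(v)\le e^v$ and $\int e^{-s}M(s)\,ds=1$. So $M$ is a profile, and $V(X)$ has law $e^{-s}dM(s)$. On the interval $J=\{M>0\}$, let $m=M^{1/N}$ if $N<\infty$ and $m=\log M$ if $N=\infty$. Thus $M=\varphi(m)$ on $J$.

**Lemma 9.** *The function $m\circ\rho^{-1}$ is concave on $\rho(J)$. Moreover, for $v_0\in J$ and $\beta\ge0$, let*
$$\ell_\beta(v)=m(v_0)+\beta\big(\rho(v)-\rho(v_0)\big),\qquad M_\beta=\varphi\circ\ell_\beta .$$
*If $\beta>0$, then $M_\beta=cG(\cdot-b)$ for some $c>0$ and $b\in\mathbb R$.*

*Proof.* The convex sets $K_r=\{x\in K:\rho(V(x))\le r\}$ satisfy
$$(1-\theta)K_r+\theta K_{r'}\subseteq K_{(1-\theta)r+\theta r'}.$$
If $N<\infty$, then $\nu$ is a multiple of Lebesgue measure on $K$, and Brunn–Minkowski gives the concavity. If $N=\infty$, then $\nu$ has a log-concave density, and Prékopa's inequality gives it.

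For the second claim, use $\rho(v)-\rho(b)=e^{-\eta b}\rho(v-b)$. If $N<\infty$, then $\ell_\beta(v_0)>0$ and $\ell_\beta(-\infty)=-\infty$, and we take $b$ to be the zero of $\ell_\beta$. If $N=\infty$, we take $b$ with $\beta e^{-\eta b}=1$. ∎

We turn to Theorem 4. Write $F=F_V$, and let $D$ be the interior of $\{0<F<1\}$. On $D$ define the nondecreasing function $S=Q_Z\circ F$.

**Step 1: $S'\ge1$ almost everywhere on $D$.** For all but countably many $v_0\in D$, the function $m\circ\rho^{-1}$ has a derivative $\beta\ge0$ at $\rho(v_0)$. Fix such a point. We have $M\le M_\beta$ on $J$ by concavity, and off $J$ because $M=0$ there. The two functions have the same value and derivative at $v_0$. Also $\beta>0$, since otherwise $M$ would be constant on $[v_0,\infty)$ and $F(v_0)=1$.

By Lemma 9, $e^{-s}dM_\beta(s)=Cg(s-b)\,ds$ for some $C>0$. Put $u=v_0-b$. Then $u>z_0$ because $M_\beta(v_0)>0$. Applying (5) to $M$ and to $M_\beta$ yields
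$$F'(v_0)=Cg(u),\qquad F(v_0)\le CF_Z(u),\qquad1-F(v_0)\le C\big(1-F_Z(u)\big). \tag{7}$$

Let $z=S(v_0)$, so that $F_Z(z)=F(v_0)$. By Lemma 10, $g/F_Z$ is nonincreasing and $g/(1-F_Z)$ is nondecreasing. If $z\ge u$, the first inequality in (7) gives
$$g(z)\le F_Z(z)\frac{g(u)}{F_Z(u)}\le Cg(u).$$
If $z\le u$, the second gives
$$g(z)\le\big(1-F_Z(z)\big)\frac{g(u)}{1-F_Z(u)}\le Cg(u).$$
In both cases $S'(v_0)=F'(v_0)/g(z)\ge1$.

**Step 2: the contraction.** The increment of a nondecreasing function is at least the integral of its derivative. So $S(s')-S(s)\ge s'-s$ whenever $s<s'$ lie in $D$.

Put $T=Q_V\circ F_Z$ on $(z_0,\infty)$. It is nondecreasing, and $T(Z)$ has the law of $V(X)$. Suppose $T(z)<s<s'<T(z')$. Then $s,s'\in D$ and
$$F_Z(z)\le F(s)\le F(s')<F_Z(z').$$
Therefore $z'-z\ge S(s')-S(s)\ge s'-s$. Letting $s\downarrow T(z)$ and $s'\uparrow T(z')$ shows that $T$ is 1-Lipschitz. This is (4), since $Q_V=T\circ Q_Z$.

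**Step 3: extremal members.** If $N=d$, let $R(x)=\|x\|$ on $\mathbb R^d$ and $U=0$. If $N=\infty$, let $R(x)=x$ and $U(x)=-x$ on $\mathbb R$. In both cases $\int_{\{R\le r\}}e^{-U}$ is proportional to $\varphi(r)$.

Take $K=\{R<1/\eta\}$, with $1/0=\infty$, and $V=\rho^{-1}\circ R$. Then $\rho\circ V=R$ is convex and $M\propto G$, so $V(X)$ has the law of $Z$. ∎

### 5.3 Proof of Theorem 5

**Part 1.** In Step 3 above, shrinking $K$ to $\{R<\rho(w)\}$ gives a profile proportional to $\min(G,G(w))$, hence the variable $Z_w^+$. Replacing $V$ by $\max(V,w)$ instead gives $G\mathbf 1_{[w,\infty)}$, hence $Z_w^-$. Both operations stay within the class, which proves "$\ge$".

For the converse, fix a member of the class. By Theorem 4, $V(X)$ is integrable. Say that a profile $H$ *matches $M$ at $v_0$* if $H(v_0)=M(v_0)$ and
$$h(s)=e^{-s}\big(H(s)-M(s)\big)$$
integrates to zero on each of $(-\infty,v_0)$ and $(v_0,\infty)$. By (5), matching implies $\mathbb P(\xi_H\le v_0)=F(v_0)$.

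Suppose also that on each of these half-lines $h$ is first nonnegative and then nonpositive. If the change occurs at $s_*$, then $\int sh=\int(s-s_*)h\le0$ on that half-line. If there is no change, then $h=0$ almost everywhere on it. By (6), $\mathbb E\xi_H\le\mathbb EV$. The opposite sign pattern gives $\mathbb E\xi_H\ge\mathbb EV$.

*Upper tail.* Let $v_0=\mathbb EV+t$ and assume $p=\mathbb P(V\ge v_0)>0$. Since $\mathbb EV\in J$, the point $v_0$ is interior to $J$. So $M$ is continuous there, and $p=1-F(v_0)$. Let $\beta_0$ be a supergradient of $m\circ\rho^{-1}$ at $\rho(v_0)$. Then $M\le M_{\beta_0}$, and $\beta_0>0$ because $p>0$.

As $\beta$ increases from $\beta_0$ to $\infty$, the integral $\int_{-\infty}^{v_0}e^{-s}M_\beta\,ds$ decreases continuously to zero. Choose $\beta\ge\beta_0$ for which it equals the positive number $\int_{-\infty}^{v_0}e^{-s}M\,ds$.

On $[v_0,\infty)$ we have $M(v_0)\le M\le M_\beta$. By continuity there is $w\in[v_0,\infty]$ such that
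$$H=\min\big(M_\beta,M_\beta(w)\big)$$
matches $M$ at $v_0$. We check the signs.

- If $s<v_0$ and $M(s)>H(s)$, then $s\in J$ and $m(s)>\ell_\beta(s)$. Since $m-\ell_\beta$ is concave in $\rho$ and vanishes at $v_0$, we get $M>H$ on all of $[s,v_0)$.
- If $s>v_0$, then $M(s)>H(s)$ exactly when $M(s)>M_\beta(w)$. This persists as $s$ increases.

Hence $\mathbb E\xi_H\le\mathbb EV$, and
$$p=\mathbb P(\xi_H>v_0)\le\mathbb P(\xi_H-\mathbb E\xi_H\ge t).$$
By Lemma 9, $\xi_H$ is a translate of some $Z^+_{w'}$.

*Lower tail.* Let $v_0=\mathbb EV-t$ and assume $p=F(v_0)>0$. Then $v_0\in J$ and $p<1$. The integral $\int_{v_0}^\infty e^{-s}M_\beta\,ds$ is continuous in $\beta\ge0$ and tends to infinity. At $\beta=0$ it equals $e^{-v_0}M(v_0)$, which by (5) is less than $\int_{v_0}^\infty e^{-s}M\,ds$. Choose $\beta>0$ for which the two integrals agree.

The function $\delta=m-\ell_\beta$ is concave in $\rho$ and vanishes at $v_0$. So to the right of $v_0$ it is first nonnegative and then nonpositive. It cannot be negative throughout $(v_0,\infty)$, because the integrals agree. Concavity then forces $\delta\le0$ on $J\cap(-\infty,v_0)$, and so $M\le M_\beta$ on $(-\infty,v_0)$.

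By continuity there is $w\in[-\infty,v_0]$ such that
$$H=M_\beta\mathbf 1_{[w,\infty)}$$
matches $M$ at $v_0$. On each half-line, $H-M$ is first nonpositive and then nonnegative. Hence $\mathbb E\xi_H\ge\mathbb EV$, and
$$p=\mathbb P(\xi_H\le v_0)\le\mathbb P(\xi_H-\mathbb E\xi_H\le-t).$$
By Lemma 9, $\xi_H$ is a translate of some $Z^-_{w'}$.

**Part 2.** We have $q\le\tau$ because $Z$ occurs in the class. Now let $p=\mathbb P(V-\mathbb EV\ge t)>0$, and note that $p<1$. Choose $z$ with $\mathbb P(Z\ge z)=p$. Since $T$ is continuous and nondecreasing, $T(z)\ge\mathbb EV+t$.

Let $O$ have the law of $Z-z$ given $Z\ge z$, and put $r=\mathbb EO$. By Theorem 4,
$$t\le\mathbb E[T(z)-T(Z)]\le\mathbb E(z-Z)_+=z-\mathbb EZ+pr .$$
With $\Theta(s)=\mathbb P(O\ge s)$, this gives $q_+(t)\ge\mathbb P(Z\ge z+pr)=p\,\Theta(pr)$.

We finish with a standard estimate from reliability theory. The function $\Theta$ is log-concave by Lemma 10, $\Theta(0)=1$, and $\Theta(O)$ is uniform on $(0,1)$. Concavity and Jensen's inequality give
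$$\log\Theta(pr)\ge p\log\Theta(r)\ge p\,\mathbb E\log\Theta(O)=-p .$$
So $pe^{-p}\le q_+(t)$, and we let $p$ approach $\tau_+(t)$. For the lower tail, apply the same argument to $-Z$ and the map $z\mapsto-T(-z)$. Finally, $\tau\le qe^\tau$ and $\tau\le1$ give $\tau\le eq$, and then $\tau\le qe^{eq}$.

**Part 3.** By (2) and $\mathbb E\log\zeta=\psi(\kappa)$, the variable $Z-\mathbb EZ$ has the law of $(\psi(\kappa)-\log\zeta)/\eta$. This gives the formulas for $q_\pm$. We have $\mathbb P(\zeta\le x)\sim x^\kappa/\Gamma(\kappa+1)$ as $x\to0$, and $\log\mathbb P(\zeta\ge x)\sim-x$ as $x\to\infty$. The asymptotics now follow from part 2. ∎

### 5.4 Proof of Theorem 6

After changing $f$ on a null set, we may assume that $\{f>0\}$ is open and convex. Let $\Omega$ be its projection onto $\mathbb R^n$, and write $f=e^{-W}$. For $\theta>0$ define
$$B(x,\theta)=-\theta\log\int f(x,y)^{1/\theta}dy,\qquad A(x,\theta)=B(x,\theta)+k\theta\log\theta .$$
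By the exponential decay of $f$, both are finite for $x\in\Omega$. They equal $+\infty$ elsewhere. Hölder's inequality shows that $B(x,\cdot)$ is concave for $x\in\Omega$.

**Step 1: $A$ is jointly convex.** The perspective $(u,z,p)\mapsto pW(u/p,z/p)$ is convex for $p>0$. By Prékopa's theorem, so is
$$P(u,p)=-\log\int e^{-pW(u/p,z/p)}dz=pB(u/p,1/p)-k\log p .$$
Now $A(x,\theta)=\theta P(x/\theta,1/\theta)$ is the perspective of $P$ restricted to an affine subspace, so it is convex.

A second use of Prékopa's theorem shows that
$$L(\theta)=\log\int e^{-A(x,\theta)}dx$$
is concave on $(0,\infty)$. It is finite by the decay of $f$, and $L(1)=0$. Hence there is $\sigma\in\mathbb R$ with $L(1+\lambda)\le\sigma\lambda$ for all $\lambda>-1$.

**Step 2: the Laplace transform.** Let $|\lambda|<1$ and $p=1-\lambda$. The density of $X$ is $e^{-B(x,1)}$, so
$$\mathbb Ee^{\lambda\imath}=\int_\Omega\exp\big(-pB(x,1/p)-\lambda B(x,1)\big)\,dx. \tag{8}$$

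If $\lambda\ge0$, convexity of $A(x,\cdot)$ with weights $p$ and $\lambda$ gives
$$pB(x,1/p)+\lambda B(x,1)=pA(x,1/p)+\lambda A(x,1)+k\log p\ \ge\ A(x,1+\lambda)+k\log(1-\lambda).$$

If $\lambda\le0$, then $1/p$ is the convex combination of $1+\lambda$ and $1$ with weights $1/p$ and $-\lambda/p$. Concavity of $B(x,\cdot)$ gives
$$pB(x,1/p)+\lambda B(x,1)\ \ge\ B(x,1+\lambda)=A(x,1+\lambda)-k(1+\lambda)\log(1+\lambda).$$

Inserting these bounds in (8) and using Step 1, we obtain
$$\log\mathbb Ee^{\lambda\imath}\le(\sigma+k)\lambda+k\,\omega(\lambda),\qquad \omega(\lambda)=\begin{cases}-\lambda-\log(1-\lambda),&0\le\lambda<1,\\ (1+\lambda)\log(1+\lambda)-\lambda,&-1<\lambda\le0.\end{cases} \tag{9}$$

**Step 3: conclusion.** The left side of (9) is finite near zero, hence smooth there. Both sides vanish at zero, and $\omega(\lambda)=\lambda^2/2+O(|\lambda|^3)$. Comparing first-order terms for both signs of $\lambda$ gives $\mathbb E\imath=\sigma+k$. Comparing second-order terms then gives $\operatorname{Var}\imath\le k$.

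The tail bounds follow from (9) and Markov's inequality, with $\lambda=s/(1+s)$ for the upper tail and $\lambda=e^{-s}-1$ for the lower tail. ∎

## 6. Conclusion

One explicit variable governs the fluctuations of all $\eta$-exp-concave potentials. It maximizes every quantile gap and every centered convex functional, and its truncations give the exact worst-case tails. For conditional information, the sharp variance and the optimal tail exponents depend only on the dimension of the predicted variable. We have not determined the exact tails in that conditional setting.

## Appendix A. Properties of the Model Variable

**Lemma 10.** *The identities (2) and (3) hold. The functions $g$, $F_Z$ and $1-F_Z$ are log-concave. In particular, on $(z_0,\infty)$, $g/F_Z$ is nonincreasing and $g/(1-F_Z)$ is nondecreasing.*

*Proof.* Up to a constant factor, $g(v)$ equals $e^{-(1+\eta)v}\rho(v)^{N-1}$ on $(0,\infty)$ if $N<\infty$, and $e^{-(1+\eta)v+\rho(v)}$ on $\mathbb R$ if $N=\infty$. Since $\rho$ is concave, $g$ is log-concave. Prékopa's theorem passes this to $F_Z$ and $1-F_Z$, and differentiating their logarithms gives the monotonicity.

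For $\eta=0$, (2) and (3) are immediate. For $\eta>0$, the substitution $r=e^{-\eta v}$ turns $g(v)\,dv$ into a multiple of $r^{1/\eta}(1-r)^{N-1}dr$ or of $r^{1/\eta}e^{-r/\eta}dr$. This proves (2).

For $N<\infty$ and $\lambda<1+\eta$, the Beta integral gives
$$\mathbb Ee^{\lambda Z}=\prod_{i=1}^N\frac{1+i\eta}{1+i\eta-\lambda},$$
which proves (3). If $\xi_d\sim\mathrm{Beta}(\kappa,d)$, then $d\,\xi_d$ converges in law to $\mathrm{Gamma}(\kappa)$, and
$$\mathbb E\log(d\,\xi_d)=\log d+\psi(\kappa)-\psi(\kappa+d)\to\psi(\kappa).$$
So the centered $Z_{\eta,d}$ converge in law to the centered $Z_{\eta,\infty}$. The series in (3) converges in $L^2$, which gives the case $N=\infty$. ∎

## References

R. E. Barlow and F. Proschan. *Statistical Theory of Reliability and Life Testing.* Holt, Rinehart and Winston, 1975.

S. Bobkov and M. Madiman. Concentration of the information in data with log-concave distributions. *Ann. Probab.*, 39:1528–1543, 2011.

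C. Borell. Complements of Lyapunov's inequality. *Math. Ann.*, 205:323–331, 1973.

S. Brazitikos, A. Giannopoulos, P. Valettas and B.-H. Vritsiou. *Geometry of Isotropic Convex Bodies.* AMS, 2014.

L. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.*, 214:547–563, 2000.

A. Di Crescenzo, L. Paolillo and A. Suárez-Llorens. Stochastic comparisons, differential entropy and varentropy for distributions induced by probability density functions. arXiv:2103.11038, 2021.

M. Fradelizi, J. Li and M. Madiman. Concentration of information content for convex measures. *Electron. J. Probab.*, 25(20):1–22, 2020. Statements are quoted from arXiv:1512.01490.

M. Fradelizi, M. Madiman and L. Wang. Optimal concentration of information content for log-concave densities. In *High Dimensional Probability VII*, pages 45–60. Springer, 2016.

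B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.*, 10:1257–1261, 1960.

Y.-P. Hsieh and V. Cevher. Dimension-free information concentration via exp-concavity. arXiv:1802.09301, 2018.

S. Karlin and A. Novikoff. Generalized convex inequalities. *Pacific J. Math.*, 13:1251–1279, 1963.

A. Marsiglietti and J. Melbourne. Concentration inequalities for log-concave sequences. arXiv:2205.08293, 2022.

E. Milman. Sharp isoperimetric inequalities and model spaces for the curvature-dimension-diameter condition. *J. Eur. Math. Soc.*, 17:1041–1078, 2015.

V. H. Nguyen. Dimensional variance inequalities of Brascamp–Lieb type and a local approach to dimensional Prékopa's theorem. *J. Funct. Anal.*, 266:931–955, 2014.

M. Pereyra. Maximum-a-posteriori estimation with Bayesian confidence regions. *SIAM J. Imaging Sci.*, 10:285–302, 2017.

A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 34:335–343, 1973.

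M. Shaked and J. G. Shanthikumar. *Stochastic Orders.* Springer, 2007.

L. Wang. *Heat Capacity Bound, Energy Fluctuations and Convexity.* PhD thesis, Yale University, 2014.
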